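# Fluctuation Relations on Causal Networks and Exact Second-Law Violation Exponents for Networks of Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Ito–Sagawa fluctuation theorem to a family of fluctuation relations, one for each potential on the nodes of a Bayesian network. The original equality is the member in which the whole potential drops where information leaves the system. Spreading the drop gives inequalities that account for the noise all along the feedback loops. Consider a finite wiring diagram of devices that write through independent, finite, memoryless channels and are initially uncorrelated with the system. Our relations give the exact long-time exponent of the probability of a given violation of the second law, maximized over all systems and all processing in the devices. This exponent is the cost of a minimum-cost flow, and it can exceed every single-cut bound by an arbitrarily large factor. We prove the same formula for finite-dimensional quantum networks with coherent signals and entanglement, provided that the system obeys the ordinary fluctuation theorem when its feedback loop is open.

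---

*Introduction.*—Feedback can make the entropy production $\sigma$ of a system $X$ negative [2,3]. For feedback through an arbitrary Bayesian network (BN), Ito and Sagawa [1] proved the integral fluctuation theorem (IFT)

$$\langle \exp[-\sigma+\Theta_{\rm IS}]\rangle=1. \tag{1}$$

Here $\Theta_{\rm IS}$ is the final correlation between $X$ and the other systems, minus the initial correlation, minus the transfer entropy out of $X$.

Later work introduced other informational terms: the information flow [4,5], the backward transfer entropy [6], and quantities defined by a backward experiment [7]. Several of these are compared in Ref. [8]. There are also extensions to sets of subsystems [9] and to quantum feedback [10], and Rényi divergences are known to govern exponential moments of extracted work [11]. These results leave a basic question open. Given the wiring of a feedback network and the noise of its components, how probable can a violation of the second law of a given size be?

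The closest answers come from communication theory. For one channel, the probability of correct decoding above capacity decays with a known exponent, both classically [12–14] and with entanglement or quantum feedback [15–17]. For networks, Fong and Tan proved strong converses by applying Rényi divergences to one cut at a time [18]. As we shall see, the noise of a single cut does not determine the exponent.

In this Letter, we embed Eq. (1) in a family of relations that use many cuts at once (Theorem 1). For networks of finite memoryless channels that start uncorrelated with $X$, the resulting bounds answer the question exactly on the exponential scale (Theorem 2). A different argument extends the answer to finite-dimensional quantum networks, under an open-loop IFT for $X$ (Theorem 3). The gain concerns fluctuations: for the mean $\langle\sigma\rangle$ in a fully specified network, we do not claim to improve on Refs. [4–7].

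*Bayesian networks.*—We follow the notation of Ref. [1]. The nodes are listed in a topological order, and ${\rm pa}(a)$ is the set of parents of $a$. The trajectory of the system is $X=\{x_1,\dots,x_N\}$. Nodes later than $x_N$ are summed out. The remaining nodes outside $X$ form $\mathcal C=\{c_1,\dots,c_{N'}\}$, again in topological order, so that

$$p(X,\mathcal C)=\prod_{k=1}^{N}p(x_k|{\rm pa}(x_k))\prod_{l=1}^{N'}p(c_l|{\rm pa}(c_l)). \tag{2}$$

If a set $\mathcal A'$ of nodes earlier than $a$ contains ${\rm pa}(a)$, then $p(a|\mathcal A')=p(a|{\rm pa}(a))$ [1].

Any earlier state of $X$ may be a parent of $x_k$. The control nodes $\mathcal B\subseteq\mathcal C$ are those that are parents of some $x_k$ with $k\ge2$. For continuous variables, sums stand for integrals, and the informational quantities below are assumed to be finite almost surely.

*Entropy production and Rényi information.*—The entropy production in $X$ is $\sigma\equiv\Delta s_{\rm bath}+\ln p(x_1)-\ln p(x_N)$. We assume the detailed fluctuation theorem in the form

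$$\Delta s_{\rm bath}=\ln\frac{\prod_{k=2}^Np(x_k|{\rm pa}(x_k))}{p_B(x_1,\dots,x_{N-1}|x_N,\mathcal B)}, \tag{3}$$

where $p_B$ is a normalized distribution of backward paths. The stepwise relation assumed in Ref. [1] implies Eq. (3).

The stochastic mutual information is $I(\mathcal A_1:\mathcal A_2|\mathcal A_3)\equiv\ln[p(\mathcal A_1|\mathcal A_2,\mathcal A_3)/p(\mathcal A_1|\mathcal A_3)]$. For $\alpha>1$, the Rényi divergence is $D_\alpha(p\|q)\equiv(\alpha-1)^{-1}\ln\sum p^\alpha q^{1-\alpha}$. A channel $W(c|u)$ with finite alphabets has the Rényi capacity

$$C_\alpha(W)\equiv\min_q\max_uD_\alpha\big(W(\cdot|u)\,\|\,q\big). \tag{4}$$

We define $C_1$ and $C_\infty$ as limits; $C_1$ is the Shannon capacity. For $s\in[0,1]$ and $f\ge0$, put

$$g_W(s)\equiv s\,C_{1/(1-s)}(W),\qquad E_W(f)\equiv\max_{0\le s\le1}[sf-g_W(s)]. \tag{5}$$

The function $E_W$ is Arimoto's exponent for correct decoding at rate $f$ [12].

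*Main result.*—Fix $\lambda\in(0,1]$. A *potential* is a function $\phi:X\cup\mathcal C\to[0,\lambda]$ that equals $\lambda$ on $X$ and $0$ on $\mathcal B$. A signal therefore descends by $\lambda$ between leaving $X$ and acting back on it.

Write $\phi_l\equiv\phi(c_l)$, and let $\bar\phi_l$ be the largest value of $\phi$ on $\{c_l\}\cup{\rm pa}(c_l)$. The *drop* at $c_l$ is $\lambda_l\equiv\bar\phi_l-\phi_l$. For each level $t\in(0,\lambda]$, define

$$\mathcal C^t\equiv\{c\in\mathcal C:\phi(c)<t\},\qquad \mathcal C^t_{l-1}\equiv\mathcal C^t\cap\{c_1,\dots,c_{l-1}\}.$$

The information that enters $c_l$ across all levels is

$$i_l\equiv\int_{\phi_l}^{\bar\phi_l}I\big(c_l:{\rm pa}(c_l)\setminus\mathcal C^t\,\big|\,\mathcal C^t_{l-1}\big)\,dt=\int_{\phi_l}^{\bar\phi_l}\ln\frac{p(c_l|{\rm pa}(c_l))}{p(c_l|\mathcal C^t_{l-1})}\,dt. \tag{6}$$

The informational quantity associated with $\phi$ is

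$$\Theta_\phi\equiv I_{\rm fin}-\lambda I_{\rm ini}-\sum_{l=1}^{N'}I^l_{\rm tr}, \tag{7}$$

$$I_{\rm fin}\equiv\int_0^\lambda I(x_N:\mathcal C^t)\,dt,\qquad I_{\rm ini}\equiv I(x_1:{\rm pa}(x_1)), \tag{8}$$

$$I^l_{\rm tr}\equiv\begin{cases}(1-\lambda_l)\ln\sum_{c_l}p(c_l|{\rm pa}(c_l))\,e^{i_l/(1-\lambda_l)}&(\lambda_l<1),\\[2pt] i_l&(\lambda_l=1).\end{cases} \tag{9}$$

The sum in Eq. (9) runs over the possible values of $c_l$, with the earlier nodes held fixed. Thus $I^l_{\rm tr}$ is a transfer entropy of Rényi type, whose order $1/(1-\lambda_l)$ is set by the local drop.

**Theorem 1 (Fluctuation relation for a potential).** *For every BN that satisfies Eq. (3), every $\lambda\in(0,1]$, and every potential $\phi$,*

$$\langle\exp[-\lambda\sigma+\Theta_\phi]\rangle\le1. \tag{10}$$

*Equality holds if $\lambda=1$, $\phi$ takes only the values $0$ and $1$, and $p(X,\mathcal C)>0$ everywhere.*

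To state in what sense this approach is optimal, we fix the hardware and leave everything else free. A *wiring diagram* is a finite directed graph whose vertices are $X$ and a set $V$ of devices. Cycles are allowed, and each device $v$ has a channel $W_v$. We write $g_v$ and $E_v$ for the functions (5) of $W_v$.

An *$n$-step realization* is a BN with nodes $x_1,\dots,x_{n+1}$ and $c_{v,k}$ ($v\in V$, $1\le k\le n$) that satisfies Eq. (3) and the following conditions.

- The node $c_{v,k}$ is the output of a fresh use of $W_v$. The input is any function, possibly random, of the nodes $c_{u,k'}$ with $u\to v$ and $k'<k$. If $X\to v$, it may also depend on $x_1,\dots,x_k$.
- The state $x_{k+1}$ may depend on $x_1,\dots,x_k$ and on the nodes $c_{v,k'}$ with $v\to X$ and $k'\le k$.
- The initial state $x_1$ has no parents.

A *loop* $\gamma$ is a directed cycle $X\to v_1\to\dots\to v_j\to X$ through $j\ge1$ distinct devices. A *flow* $f$ assigns a weight $f_\gamma\ge0$ to each loop. Its value is $|f|\equiv\sum_\gamma f_\gamma$, and its load on $v$ is $f_v\equiv\sum_{\gamma\ni v}f_\gamma$. Define

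$$K(\lambda)\equiv\min\Big\{\sum_vg_v(s_v):\ s\in[0,1]^V,\ \sum_{v\in\gamma}s_v\ge\lambda\ \text{ for every loop }\gamma\Big\}, \tag{11}$$

$$E(r)\equiv\min_{f:\,|f|\le r}\Big[r-|f|+\sum_vE_v(f_v)\Big]. \tag{12}$$

**Theorem 2 (Exact exponents).** *Fix a wiring diagram whose channels have finite alphabets, and let $\lambda\in(0,1]$ and $r\ge0$. Every $n$-step realization satisfies*

$$\langle e^{-\lambda\sigma}\rangle\le e^{nK(\lambda)},\qquad \Pr[\sigma\le-nr]\le e^{-nE(r)}. \tag{13}$$

*With suprema taken over all $n$-step realizations,*

$$\lim_{n\to\infty}\frac1n\ln\sup\,\langle e^{-\lambda\sigma}\rangle=K(\lambda),\qquad\lim_{n\to\infty}\frac1n\ln\sup\,\Pr[\sigma\le-nr]=-E(r). \tag{14}$$

Hence no bound that depends only on the wiring and the channels has a better exponent. The suprema put no limit on the size of $X$ or on the memory of the devices.

Equation (12) describes the cheapest way to lower the entropy by $r$ per step. A part $|f|$ is paid for with information carried around the loops, and a device loaded beyond its capacity charges $E_v(f_v)$. The remainder comes from an ordinary thermal fluctuation, at unit cost. In particular, $E(r)=0$ exactly when some flow of value $r$ has $f_v\le C_1(W_v)$ for all $v$.

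We next allow the network to be quantum, with all Hilbert spaces finite dimensional. Each $W_v$ is now a quantum channel, used once per step, from an input station to an output station of the device. The stations have quantum memories and perform arbitrary operations. An edge $u\to v$ is a noiseless quantum line from the output station of $u$ to the input station of $v$, and $X$ serves as its own station. The stations of the devices may share any entangled initial state that is uncorrelated with $X$.

The system $X$, which here includes its baths and meters, emits and absorbs quantum signals and finally records a value $\sigma$. In place of Eq. (3), we assume the *open-loop IFT*:

> If the emitted signals are discarded and the absorbed signals are supplied in any joint state uncorrelated with $X$, then $\langle e^{-\sigma}\rangle\le1$. The operations on $X$ and the rule that assigns $\sigma$ to the records are kept unchanged.

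This holds for classical systems that obey Eq. (3), and for quantum systems under coherent measurement and control (Supplementary Information F). The Rényi capacity becomes

$$C_\alpha(W)\equiv\min_\tau\max_\psi\tilde D_\alpha\big(({\rm id}_R\otimes W)(\psi)\,\big\|\,\psi_R\otimes\tau\big). \tag{15}$$

Here $\psi$ is a pure state of the input and a reference system $R$, $\tau$ is a state of the output, and $\tilde D_\alpha(\rho\|\tau)\equiv(\alpha-1)^{-1}\ln{\rm Tr}(\tau^{\frac{1-\alpha}{2\alpha}}\rho\,\tau^{\frac{1-\alpha}{2\alpha}})^\alpha$ is the sandwiched Rényi divergence. It is infinite if the support of $\rho$ is not contained in that of $\tau$.

**Theorem 3 (Quantum networks).** *For any wiring diagram of finite-dimensional quantum channels, Eqs. (13) and (14) hold for the class of quantum realizations that obey the open-loop IFT, with $C_\alpha$ given by Eq. (15).*

Equation (15) reduces to Eq. (4) for classical channels. Entanglement between the devices therefore does not change the exponents when all the channels are classical.

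We derive Theorem 1 after the examples. Theorems 2 and 3 are proved in the Supplementary Information.

*Example 1.*—Take $\lambda=1$ and $\phi=0$ on $\mathcal C$, so that $\mathcal C^t=\mathcal C$ at every level. A node with a parent in $X$ has drop $1$ and contributes $I^l_{\rm tr}=I(c_l:{\rm pa}(c_l)\cap X|c_1,\dots,c_{l-1})$. Every other node has drop $0$ and contributes nothing. Thus $\Theta_\phi=\Theta_{\rm IS}$, and the equality in Theorem 1 is Eq. (1).

*Example 2.*—Take $\lambda=1$ and any set $\mathcal R$ with $\mathcal B\subseteq\mathcal R\subseteq\mathcal C$. Let $\phi=0$ on $\mathcal R$ and $\phi=1$ elsewhere. We obtain a relation in which only the information entering $\mathcal R$ is counted. This case needs little beyond the argument of Ref. [1], but it already detects bottlenecks.

Consider the BN with edges $x_1\to x_2$ and $x_1\to c_1\to c_2\to x_2$. Let $x_1$ consist of $M$ uniform bits, let $c_1$ copy all of them, and let $c_2$ keep one. Suppose that $x_2$ ends up independent of the other nodes. Jensen's inequality gives $\langle\sigma\rangle\ge-M\ln2$ for $\mathcal R=\mathcal C$, and $\langle\sigma\rangle\ge-\ln2$ for $\mathcal R=\{c_2\}$.

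*Example 3.*—On the same graph, with arbitrary probabilities, take $\lambda=1$ and $\phi(c_1)=1/2$. Both drops equal $1/2$, and

$$\Theta_\phi=\frac{I(x_2:c_2)+I(x_2:\{c_1,c_2\})}{2}-\frac12\ln\sum_{c_1'}\frac{p(c_1'|x_1)^2}{p(c_1')}-\frac12\ln\sum_{c_2'}\frac{p(c_2'|c_1)^2}{p(c_2')}. \tag{16}$$

The transfer terms are Rényi divergences of order $2$. By contrast, a uniform bound on the transfer term of either single cut requires order $\infty$.

*Model of a signaling cascade.*—Let the feedback pass through $L$ stages, $X\to v_1\to\dots\to v_L\to X$. At each step, every stage writes one bit, which is flipped with probability $\epsilon\in(0,1/2)$. A stage may process the whole history of its predecessor in any way. This channel $W$ has

$$C_\alpha(W)=\ln2+\frac{\ln[\epsilon^\alpha+(1-\epsilon)^\alpha]}{\alpha-1}.$$

Since $g_W$ is convex and nondecreasing, the minimum in Eq. (11) is attained at $s_v=\lambda/L$. The duality between $K$ and $E$ (Supplementary Information C) then gives

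$$K(\lambda)=\lambda\,C_{L/(L-\lambda)}(W),\qquad E(r)=L\max_{0\le s\le1/L}[sr-g_W(s)]. \tag{17}$$

On the nonempty interval $C_1(W)<r\le g_W'(1/L)$, we have $E(r)=L\,E_W(r)>0$.

A single-cut bound uses the noise of only one stage, so it stays valid when the other stages are noiseless. By Theorem 2, its exponent is then at most $E_W(r)$. On the interval above, our exponent is therefore $L$ times the best possible single-cut exponent.

For $\epsilon=0.1$, the largest growth rate of $\langle e^{-\sigma}\rangle$ is as follows.

| $L$ | $1$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|
| Rényi order | $\infty$ | $2$ | $3/2$ | $1$ |
| $K(1)$ | $0.588$ | $0.495$ | $0.450$ | $0.368$ |

*Derivation of the main result.*—We write the integrand of Eq. (10) as a geometric mean of probability distributions: one forward distribution, and one backward distribution for each level.

Put $q_l^t\equiv p(c_l|\mathcal C^t_{l-1})$ and $q^t\equiv p(x_N|\mathcal C^t)$, so that $I_{\rm fin}=\int_0^\lambda\ln[q^t/p(x_N)]\,dt$. We use only that these are normalized conditional distributions of the indicated variables, piecewise constant in $t$, for which the terms of $\Theta_\phi$ are finite almost surely. Equation (10) therefore also holds with any other such choice in Eqs. (6) and (8).

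For $\lambda_l<1$, define the tilted kernel

$$\tilde p_l\equiv p(c_l|{\rm pa}(c_l))\exp\frac{i_l-I^l_{\rm tr}}{1-\lambda_l}. \tag{18}$$

By Eq. (9), it is normalized in $c_l$. We set $\tilde p_l\equiv p(c_l|{\rm pa}(c_l))$ if $\lambda_l=1$, and also for conditioning values of probability zero at which Eq. (18) is undefined. Apart from $c_l$, the kernel $\tilde p_l$ depends only on earlier nodes *whose potential is at most $\bar\phi_l$*. Equations (6) and (18) give, almost surely,

$$\tilde p_l^{\,1-\lambda_l}\exp\int_{\phi_l}^{\bar\phi_l}\ln q_l^t\,dt=p(c_l|{\rm pa}(c_l))\,e^{-I^l_{\rm tr}}. \tag{19}$$

For $t\in(0,\lambda]$, let $S_t\equiv\{l:\phi_l<t\le\bar\phi_l\}$, and define

$$P_0\equiv\prod_{k=1}^Np(x_k|{\rm pa}(x_k))\prod_l\tilde p_l,\qquad P_t\equiv q^t\,p_B(x_1,\dots,x_{N-1}|x_N,\mathcal B)\prod_{l\in S_t}q^t_l\prod_{l\notin S_t}\tilde p_l. \tag{20}$$

The distribution $P_0$ is normalized, since each factor is conditioned on earlier nodes. To see that $P_t$ is normalized, generate its variables in three stages.

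1. Generate $\mathcal C^t$ in topological order. A node of $\mathcal C^t$ with $t\le\bar\phi_l$ uses $q_l^t$, which depends only on earlier nodes of $\mathcal C^t$. A node with $t>\bar\phi_l$ uses $\tilde p_l$. Its conditioning nodes have potential below $t$, so they too are earlier nodes of $\mathcal C^t$.
2. Generate $x_N$ from $q^t$, and then the rest of $X$ from $p_B$. This is possible because $\mathcal B\subseteq\mathcal C^t$.
3. Generate $\mathcal C\setminus\mathcal C^t$ in topological order from the kernels $\tilde p_l$.

In the geometric mean $P_0^{1-\lambda}\exp\int_0^\lambda\ln P_t\,dt$, the kernel $\tilde p_l$ has the exponent $(1-\lambda)+(\lambda-\lambda_l)=1-\lambda_l$. Equation (3) gives

$$e^{-\sigma-I_{\rm ini}}=\frac{p(x_N)\,p_B(x_1,\dots,x_{N-1}|x_N,\mathcal B)}{\prod_{k=1}^Np(x_k|{\rm pa}(x_k))}.$$

Combining this with Eqs. (2) and (19), we find almost surely that

$$p(X,\mathcal C)\,e^{-\lambda\sigma+\Theta_\phi}=P_0^{1-\lambda}\exp\int_0^\lambda\ln P_t\,dt\ \le\ (1-\lambda)P_0+\int_0^\lambda P_t\,dt. \tag{21}$$

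The last step is the inequality between geometric and arithmetic means. The right-hand side sums to $1$, which proves Eq. (10).

If $\lambda=1$ and $\phi\in\{0,1\}$, then $P_t=P_1$ for all $t\in(0,1]$, and the middle expression of Eq. (21) is $P_1$. When $p>0$ everywhere, the average runs over all configurations and equals $1$. $\Box$

*Conclusion.*—The Ito–Sagawa equality belongs to a family of fluctuation relations indexed by potentials on the causal network. For networks of finite memoryless channels that start uncorrelated with the system, optimizing the potential gives the exact worst-case exponent of second-law violations. The formula persists for finite-dimensional quantum networks under the open-loop IFT. The optimal exponents remain open when the memory of the devices or the size of $X$ is bounded.

---

## SUPPLEMENTARY INFORMATION

### A: Known properties of Rényi capacities

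We use the following results for finite-dimensional channels and $\alpha>1$.

**(A1)** The divergence $\tilde D_\alpha$ does not increase when a channel is applied to both arguments. It is nonnegative and nondecreasing in $\alpha$ [19].

**(A2)** The minimum and maximum in Eq. (15) can be exchanged, and $C_\alpha(W^{\otimes m})=m\,C_\alpha(W)$ [15,16].

**(A3)** For every bipartite state $\rho$ with marginal $\rho_R$, the function $t\mapsto t\min_\tau\tilde D_{1+t}(\rho\|\rho_R\otimes\tau)$ is convex for $t\ge0$ [20].

**(A4)** For every $f\ge0$, there are codes that send $\lfloor mf/\ln2\rfloor$ uniform bits through $W^{\otimes m}$ and decode them correctly with probability at least $\exp[-mE_W(f)-o(m)]$. For classical channels, ordinary deterministic codes suffice [12,14]. For quantum channels, the codes use shared entanglement (Theorem 6 of Ref. [17]).

For a classical channel, Eqs. (4) and (15) agree. Restricting to basis inputs and dephasing $\tau$ shows that (15) is at least (4). Conversely, for $\tau=q$, the two arguments in (15) are obtained from classical distributions $P(u)W(c|u)$ and $P(u)q(c)$ by preparing a $u$-dependent state of $R$. Property (A1) then gives the opposite inequality.

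By (A2) and (A3), $h(t)\equiv t\,C_{1+t}(W)$ is a maximum of convex functions. Its perspective $g_W(s)=(1-s)\,h(s/(1-s))$ is therefore convex. The capacity $C_\alpha$ is nonnegative, nondecreasing and bounded in $\alpha$. Hence $g_W$ is also nondecreasing and continuous on $[0,1]$, with $g_W(0)=0$. The function $E_W$ is convex, continuous and nondecreasing, with $E_W(0)=0$.

### B: From potentials to capacities

A *feedback path* in a BN is a directed path that starts in $X$, passes through one or more nodes of $\mathcal C$, and then ends in $X$.

**Lemma 1 (Capacity bound for any BN).** *Assume Eq. (3). Suppose that each $c_l$ is written through a finite channel $W_l$, that is, $p(c_l|{\rm pa}(c_l))=\sum_uW_l(c_l|u)\,e_l(u|{\rm pa}(c_l))$ for some kernel $e_l$. Let $\lambda\in(0,1]$, and let the lengths $s_l\in[0,1]$ sum to at least $\lambda$ on every feedback path. Then*

$$\langle e^{-\lambda(\sigma+I_{\rm ini})}\rangle\le\exp\sum_lg_{W_l}(s_l). \tag{S1}$$

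*Proof.* First let $\lambda<1$. Let $\delta(c)$ be the least total length of the nodes that follow $c$ on a directed path within $\mathcal C$ from $c$ to $\mathcal B$. Thus $\delta=0$ on $\mathcal B$, and $\delta=\infty$ if there is no such path. Put $\phi\equiv\min(\lambda,\delta)$ on $\mathcal C$.

If $a\in\mathcal C$ is a parent of $c_l$, then $\delta(a)\le s_l+\delta(c_l)$. If $c_l$ has a parent in $X$, then $\lambda\le s_l+\delta(c_l)$ by the hypothesis on feedback paths. Hence $\phi$ is a potential with $\lambda_l\le s_l$ and $\lambda_l<1$.

In the derivation of Theorem 1, choose $q^t=p(x_N)$, so that $I_{\rm fin}=0$. Nodes with $\lambda_l=0$ have $I_{\rm tr}^l=0$. For the others, let $q_l^t$ be a minimizer $q_l$ in Eq. (4) at the order $\alpha=1/(1-\lambda_l)$. Then $i_l=\lambda_l\ln[p(c_l|{\rm pa}(c_l))/q_l(c_l)]$, and Eq. (9) becomes

$$I^l_{\rm tr}=\lambda_lD_\alpha\big(p(\cdot|{\rm pa}(c_l))\,\|\,q_l\big)\le\lambda_l\max_uD_\alpha\big(W_l(\cdot|u)\,\|\,q_l\big)=g_{W_l}(\lambda_l)\le g_{W_l}(s_l).$$

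The first inequality follows from the convexity of $p\mapsto\sum p^\alpha q_l^{1-\alpha}$. Equation (10) now gives Eq. (S1).

For $\lambda=1$, apply this result with $\theta<1$ in place of $\lambda$ and with the lengths $\theta s_l$. Then let $\theta\to1$ and use Fatou's lemma. $\Box$

For an $n$-step realization, take a minimizer $s$ in Eq. (11) and give each node $c_{v,k}$ the length $s_v$. The devices visited by a feedback path include all the devices of some loop, so the path has length at least $\lambda$. Since $I_{\rm ini}=0$, Lemma 1 gives the first inequality in Eq. (13).

### C: Duality between lengths and flows

The next lemma is an instance of the standard duality for flows with convex costs [21]. It uses only the properties of $g_v$ from Section A, so it covers both classical and quantum channels.

**Lemma 2 (Duality).** *For $\lambda\in[0,1]$ and $r\ge0$,*

$$K(\lambda)=\sup_f\Big[\lambda|f|-\sum_vE_v(f_v)\Big],\qquad E(r)=\sup_{0\le\lambda\le1}[\lambda r-K(\lambda)]. \tag{S2}$$

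*Proof.* We use the minimax theorem [22]: for a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and supremum can be exchanged. With the $f_\gamma$ as Lagrange multipliers,

$$K(\lambda)=\min_{s\in[0,1]^V}\sup_f\Big[\lambda|f|+\sum_v\big(g_v(s_v)-s_vf_v\big)\Big].$$

Exchanging the order gives the first identity. A second exchange gives

$$\sup_\lambda[\lambda r-K(\lambda)]=\sup_\lambda\inf_f\Big[\lambda(r-|f|)+\sum_vE_v(f_v)\Big]=\inf_f\Big[\max(r-|f|,0)+\sum_vE_v(f_v)\Big].$$

Since each $E_v$ is nondecreasing, a flow with $|f|>r$ can be scaled down to value $r$ without increasing the last bracket. The infimum is therefore $E(r)$. $\Box$

Markov's inequality gives $\Pr[\sigma\le-nr]\le e^{-n\lambda r}\langle e^{-\lambda\sigma}\rangle$. By Lemma 2, the first inequality in Eq. (13) thus implies the second.

### D: Engines that attain the exponents

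The engine guesses its own microstate and then bets on the guess by a quench followed by a quasistatic return. This last step is a familiar feedback protocol [23].

Fix $r\ge0$, a flow $f$ with $|f|\le r$, and an integer $b>|V|$. Divide time into $b$ blocks of $m=\lfloor n/b\rfloor$ steps. Let $X$ be a register of $M=\lceil nr/\ln2\rceil+1$ bits, initially uniform. The register is frozen until the last step, so that $x_1=\dots=x_n$. The backward kernels of these steps are also the identity, and no heat is exchanged.

*Routing.* For each loop $\gamma$, reserve $b-|V|$ packets of $\lfloor mf_\gamma/\ln2\rfloor$ bits of the register. The total number $M'$ of reserved bits is at most $n|f|/\ln2\le M$, so the packets can be disjoint. The $j$th packet of $\gamma$ is sent through the $i$th device of $\gamma$ in block $i+j-1<b$.

In each block, device $v$ carries at most one packet from each loop through it. It joins these packets and pads the result to $\lfloor mf_v/\ln2\rfloor$ bits. It then adds a fresh uniform key modulo $2$ and applies the code of (A4), whose success probability we call $w_v$. Every reader of $v$ applies the decoder and removes the key.

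Given the register and all earlier blocks, the keyed messages in a block are independent and uniform. Hence all decodings succeed with probability $\prod_vw_v^{\,b}$, whatever the value of $x_1$. Let $\hat x$ consist of the packets delivered to $X$, with zeros in the unreserved positions. Then

$$\Pr[\hat x=x_1]\ge2^{-(M-M')}\prod_vw_v^{\,b}. \tag{S3}$$

Some fixed choice of the keys does at least as well. With that choice, no shared randomness remains, and $\hat x$ is a function of $\mathcal B$.

*Extraction.* Let $\pi(x)\equiv\frac12\delta_{x,\hat x}+2^{-M-1}$. For the last step, take

$$p(x_{n+1}|x_n,\mathcal B)=2^{-M},\qquad p_B(x_n|x_{n+1},\mathcal B)=\pi(x_n).$$

These kernels describe a quench from flat energies to $-\beta^{-1}\ln\pi(x)$, followed by a quasistatic return at inverse temperature $\beta$. Both $x_1$ and $x_{n+1}$ are uniform, so $\sigma=-\ln[2^M\pi(x_1)]$. If $\hat x=x_1$, then $\sigma\le-(M-1)\ln2\le-nr$.

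Equation (S3) and (A4) now give

$$\liminf_{n\to\infty}\frac1n\ln\sup\,\Pr[\sigma\le-nr]\ge-r+\Big(1-\frac{|V|}{b}\Big)|f|-\sum_vE_v(f_v). \tag{S4}$$

Letting $b\to\infty$ and optimizing $f$ gives the lower bound $-E(r)$.

For the exponential moment, take any flow, put $r=|f|$, and use $\langle e^{-\lambda\sigma}\rangle\ge e^{n\lambda r}\Pr[\sigma\le-nr]$. By Eq. (S4), the growth rate is at least $\lambda|f|-\sum_vE_v(f_v)$. By Lemma 2, the supremum of this expression is $K(\lambda)$. This completes the proof of Theorem 2. $\Box$

### E: Decomposition of a quantum channel into layers

The tilted kernels (18) are conditioned on the input of a channel, which cannot be read without disturbance in a quantum network. We replace them by a decomposition of the channel itself. The telescoping step below is adapted from the fundamental lemma of real interpolation theory [24].

Write $\mathcal M\le\mathcal M'$ if $\mathcal M'-\mathcal M$ is completely positive (CP). Let $\mathcal R_\tau(\rho)\equiv({\rm Tr}\rho)\,\tau$ be the channel that discards its input and prepares $\tau$.

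**Lemma 3 (Layers).** *Let $W$ be a channel with output dimension $d$. Let $s\in(0,1)$, $\alpha=1/(1-s)$, and $J=\lceil C_\alpha(W)+2\ln d/(\alpha-1)\rceil$. There are CP maps $\mathcal M_j$, channels $W_j'$, states $\tau_j$, and numbers $y_j,z_j>0$, for $0\le j\le J+1$, such that*

$$W\le(J+2)\sum_j\mathcal M_j,\qquad\mathcal M_j\le y_jW'_j,\qquad\mathcal M_j\le z_j\mathcal R_{\tau_j},\qquad z_j^{\,s}y_j^{1-s}\le4e^{1+g_W(s)}. \tag{S5}$$

*Proof.* Represent maps by unnormalized Choi operators on the reference $R$ and the output $O$. The CP order becomes the operator order, and $\mathcal R_\tau$ becomes $\mathbb 1\otimes\tau$.

If a CP map has a Choi operator $\Gamma$ with ${\rm Tr}_O\Gamma\le y\mathbb 1$, then it is bounded by $y$ times a channel. Indeed, it suffices to add $(y\mathbb 1-{\rm Tr}_O\Gamma)\otimes\mathbb 1/d$ to $\Gamma$. For the second relation in (S5), we therefore need only bound a partial trace.

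Let $\Omega$ be the Choi operator of $W$, write $C=C_\alpha(W)$, and let $\tau$ attain the minimum in Eq. (15). For $0\le j\le J$, put

$$Z_j\equiv e^j\,\mathbb 1\otimes\tau,\qquad\eta_j\equiv e^{(\alpha-1)(C-j)}.$$

*Step 1: There is $Y_j\ge0$ with $\Omega\le Z_j+Y_j$ and ${\rm Tr}_OY_j\le\eta_j\mathbb 1$.*

For a state $\rho$ on $R$, the state $\omega=\sqrt\rho\,\Omega\sqrt\rho$ is the output for a pure input with marginal $\rho$. Let $\Pi$ project onto the positive part of $\omega-e^j\rho\otimes\tau$. Put $a={\rm Tr}\,\Pi\omega$ and $a'={\rm Tr}\,\Pi(\rho\otimes\tau)$, so that $a\ge e^ja'$. If $a>0$, applying (A1) to the measurement $\{\Pi,\mathbb 1-\Pi\}$ gives $a\,(a/a')^{\alpha-1}\le e^{(\alpha-1)C}$. Hence

$${\rm Tr}\,(\omega-e^j\rho\otimes\tau)_+\le a\le\eta_j.$$

Let $\mathcal Y$ be the convex set of operators $Y$ with $Y\ge0$ and $Y\ge\Omega-Z_j$. For invertible $\rho$, it contains $\rho^{-1/2}(\omega-e^j\rho\otimes\tau)_+\rho^{-1/2}$. Therefore

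$$\inf_{Y\in\mathcal Y}{\rm Tr}[\rho\,{\rm Tr}_OY]\le\eta_j.$$

The same bound holds for singular $\rho$. To see this, take an invertible state $\rho_0$, use $(1-\varepsilon)\rho\le(1-\varepsilon)\rho+\varepsilon\rho_0$, and let $\varepsilon\to0$. The minimax theorem now gives $\inf_{Y\in\mathcal Y}\|{\rm Tr}_OY\|\le\eta_j$. The sublevel sets are compact, so the infimum is attained.

*Step 2: Splitting the square root.* With inverses taken on the support, define

$$A_j\equiv Z_j(Z_j+Y_j)^{-1}\Omega^{1/2},\qquad B_j\equiv Y_j(Z_j+Y_j)^{-1}\Omega^{1/2}.$$

Step 1 gives $A_j+B_j=\Omega^{1/2}$ and $A_jA_j^\dagger\le Z_j(Z_j+Y_j)^{-1}Z_j\le Z_j$. In the same way, $B_jB_j^\dagger\le Y_j$.

*Step 3: Telescoping.* Put

$$G_0\equiv A_0,\qquad G_j\equiv A_j-A_{j-1}=B_{j-1}-B_j\quad(1\le j\le J),\qquad G_{J+1}\equiv B_J.$$

These operators sum to $\Omega^{1/2}$, so the Cauchy–Schwarz inequality gives $\Omega\le(J+2)\sum_jG_jG_j^\dagger$. Let $\mathcal M_j$ have the Choi operator $G_jG_j^\dagger$. There are three cases.

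- For $j=0$, we have $G_0G_0^\dagger\le\mathbb 1\otimes\tau$. Take $\tau_0=\tau$ and $y_0=z_0=1$.
- For $1\le j\le J$, the two expressions for $G_j$ give $G_jG_j^\dagger\le2(Z_j+Z_{j-1})\le4e^j\,\mathbb 1\otimes\tau$ and $G_jG_j^\dagger\le2(Y_{j-1}+Y_j)$. Take $\tau_j=\tau$, $z_j=4e^j$ and $y_j=4\eta_{j-1}$. Since $(\alpha-1)(1-s)=s$, we obtain $z_j^{\,s}y_j^{1-s}=4e^{s(C+1)}\le4e^{1+g_W(s)}$.
- For $j=J+1$, we have $G_jG_j^\dagger\le Y_J$ and $\eta_J\le d^{-2}$. Averaging $Y_J$ over conjugation by the $d^2$ Weyl unitaries on $O$ gives $({\rm Tr}_OY_J)\otimes\mathbb 1/d$. One of these unitaries is the identity, so $Y_J\le d^2({\rm Tr}_OY_J)\otimes\mathbb 1/d\le\mathbb 1\otimes\mathbb 1/d$. Take $\tau_j=\mathbb 1/d$ and $y_j=z_j=1$. $\Box$

### F: Quantum networks

*Proof of Theorem 3.* Fix a quantum realization with $n$ steps, a number $\lambda\in(0,1)$, and a minimizer $s$ in Eq. (11).

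*Cuts.* Let $\delta(v)$ be the least total length of the devices that follow $v$ on a directed path from $v$ to $X$, with $\delta(v)=\infty$ if there is no such path. For $t\in(0,\lambda]$, put

$$S_t\equiv\{v:\delta(v)<t\le\delta(v)+s_v\}.$$

Every loop meets $S_t$. Indeed, its last device has $\delta=0$, so it has a first device $v$ with $\delta(v)<t$. If the predecessor of $v$ is a device $u$, then $t\le\delta(u)\le s_v+\delta(v)$. If the predecessor is $X$, then $t\le\lambda\le s_v+\delta(v)$.

Let $\lambda_v$ be the length of the half-open interval $\{t\in(0,\lambda]:v\in S_t\}$. Then $\lambda_v\le s_v$ and $\lambda_v<1$.

*Copies.* Run $m$ independent copies of the realization in parallel, and let $\Sigma$ be the sum of their entropy productions. Each of the $n|V|$ channel uses $c=(v,k)$ is now a use of $W_v^{\otimes m}$.

The open-loop IFT persists for the copies. For one copy, the open-loop average of $e^{-\sigma}$ equals ${\rm Tr}\,\rho F$, where $\rho$ is the joint state of the absorbed signals and $0\le F\le\mathbb 1$. For $m$ copies, the corresponding operator is $F^{\otimes m}\le\mathbb 1$. Thus $\langle e^{-\Sigma}\rangle\le1$ in open loop, even if the signals of different copies are entangled.

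*One choice of layers.* If $\lambda_v>0$, apply Lemma 3 to $W_v^{\otimes m}$ with the parameter $\lambda_v$. If $\lambda_v=0$, keep $W_v^{\otimes m}$ as its only layer, with $y=z=1$. Such a device belongs to no $S_t$, so its $z$ plays no role.

Replace each use $c$ by one of its layers $\mathcal M_c$, with constants $y_c$ and $z_c$. Let $\mu$ be the resulting unnormalized distribution of $\Sigma$. It is linear in each $\mathcal M_c$ and nonnegative for CP maps, so it is monotone in the CP order.

Bounding every $\mathcal M_c$ by $y_c$ times a channel gives

$$\int d\mu\le\prod_cy_c. \tag{S6}$$

Next fix $t$. Bound $\mathcal M_c$ by $z_c\mathcal R_{\tau_c}$ if its device is in $S_t$, and by $y_c$ times a channel otherwise. Apart from the constants, this gives a normalized network in which the channels of $S_t$ transmit nothing.

Call a station of a device *upstream* if it can be reached from $X$ through edges and the remaining channels. Since $S_t$ meets every loop, upstream stations send nothing to $X$. By definition, they send nothing to the other stations either. Their operations preserve the trace, so they can be replaced by discarding whatever they receive. The other stations receive nothing that originates in $X$, so their signals to $X$ could have been prepared in advance, uncorrelated with $X$. The loop is therefore open, and

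$$\int e^{-\Sigma}d\mu\le\prod_{c=(v,k):\,v\in S_t}z_c\ \prod_{c=(v,k):\,v\notin S_t}y_c. \tag{S7}$$

Take the geometric mean of the bounds (S7) over $t\in(0,\lambda]$. Hölder's inequality, Eqs. (S5) and (S6), and the additivity in (A2) give

$$\int e^{-\lambda\Sigma}d\mu\le\Big(\int d\mu\Big)^{1-\lambda}\Big(\int e^{-\Sigma}d\mu\Big)^{\lambda}\le\prod_{c=(v,k)}z_c^{\lambda_v}y_c^{1-\lambda_v}\le(4e)^{n|V|}\exp\Big[mn\sum_vg_v(\lambda_v)\Big]. \tag{S8}$$

*Summation.* For $W_v^{\otimes m}$, the number $J$ in Lemma 3 is $O(m)$. Insert the first relation of (S5) at every decomposed use, and sum Eq. (S8) over all choices of layers. Since $\sum_vg_v(\lambda_v)\le\sum_vg_v(s_v)=K(\lambda)$, we obtain

$$\langle e^{-\lambda\sigma}\rangle^m\le(\kappa m)^{2n|V|}\,e^{mnK(\lambda)},$$

with $\kappa$ independent of $m$. Taking the $m$th root and letting $m\to\infty$ at fixed $n$ gives $\langle e^{-\lambda\sigma}\rangle\le e^{nK(\lambda)}$.

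The case $\lambda=1$ follows by letting $\lambda\to1$, because $K$ is nondecreasing. The bound on $\Pr[\sigma\le-nr]$ follows as in Section C.

*Attainment.* Use the engine of Section D with the entanglement-assisted codes of (A4) and fresh entanglement in each block. Each output station decodes and passes classical packets along its edges. The register obeys Eq. (3), and hence the open-loop IFT, as checked below. Equation (S4) is unchanged, which proves Eq. (14). $\Box$

We finish by checking the open-loop IFT for the two classes mentioned in the main text.

*Classical systems.* For any fixed control signals $\mathcal B$, Eq. (3) bounds the average of $e^{-\sigma}$ by $\sum_Xp(x_N)\,p_B(x_1,\dots,x_{N-1}|x_N,\mathcal B)=1$.

*Coherent measurement and control.* Let the system and its baths evolve unitarily between collisions with signals. Suppose that each signal collides once before leaving, through a unitary $U$ with

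$${\rm Tr}_{\rm sig}[U(\mathbb 1\otimes\xi)U^\dagger]=({\rm Tr}\,\xi)\,\mathbb 1\qquad\text{for every operator }\xi.$$

Coherent measurements $U=\sum_x\Pi_x\otimes V_x$ and controlled operations $U=\sum_uU_u\otimes|u\rangle\langle u|$ both have this property. The open-loop evolution $\Lambda$ then satisfies $\Lambda(\mathbb 1)=\mathbb 1$ for product states of the signals, and by linearity for all their joint states.

Define $\sigma=\ln\rho_i-\ln\rho'_j$ by the usual two-point measurement. Here $\sum_i\rho_i|i\rangle\langle i|$ is the initial state of the system times the Gibbs states of the baths. Similarly, $\sum_j\rho'_j|j'\rangle\langle j'|$ is its final state in the closed-loop process times the same Gibbs states. The standard argument for unital maps [25] gives

$$\langle e^{-\sigma}\rangle\le\sum_j\rho'_j\langle j'|\Lambda(\mathbb 1)|j'\rangle=1.$$
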